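# HOW OFTEN SUCCESSIVE PROJECTIONS CAN OSCILLATE: A SHARP FORM OF BREGMAN'S WEAK CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

This note strengthens Bregman's theorem [1] on the weak convergence of successive projections onto closed convex sets with a common point. For cyclic projections onto $p$ sets, we show that any linear functional of norm one makes at most $361(p+1)d^2/\varepsilon^2$ jumps of size $\varepsilon$ along the iterates. Here $d$ is the distance from the starting point to the intersection. The order of this bound is exact in both $p$ and $\varepsilon$. For the other two rules of [1], the bound holds with an absolute constant. In all three cases the functional has finite $q$-variation for every $q>2$, and this can fail for $q=2$.

Throughout, $H$ is a real Hilbert space, $\rho$ denotes distance, and $A_i$, $i\in I$, are closed convex sets whose intersection $R$ is nonempty. The point $x_{n+1}$ is the projection of $x_n$ onto $A_{i(n)}$. We write $d=\rho(x_0,R)$ and $a_n=\|x_n-x_{n+1}\|$. The letter $u$ always denotes a unit vector.

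By a **system of $N$ intervals** we mean integers $0\le s_1\le t_1\le s_2\le\dots\le s_N\le t_N$. Its **increments** are the numbers $|(u,x_{t_j}-x_{s_j})|$. The **number of $\varepsilon$-jumps** $N_\varepsilon(u)$ is the supremum of those $N$ for which some system has all its increments at least $\varepsilon$.

A bounded sequence converges weakly exactly when all the numbers $N_\varepsilon(u)$ are finite. We shall bound them independently of the shape of the sets and of the dimension. Two more obvious improvements of [1] are impossible. Norm convergence fails by Hundal's example [2], and two lines meeting at a small angle show that $(u,x_n)$ has no uniform rate of convergence.

Recall that $(x_n-x_{n+1},y-x_{n+1})\le0$ for $y\in A_{i(n)}$. For arbitrary $y\in H$, comparison of $y$ with its projection onto $A_{i(n)}$ therefore gives

$$\|x_{n+1}-y\|^2-\|x_n-y\|^2=2(x_n-x_{n+1},y-x_{n+1})-a_n^2\le 2a_n\rho(y,A_{i(n)})-a_n^2. \tag{1}$$

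In particular, if $z$ is the projection of $x_0$ onto $R$, then

$$\|x_{n+1}-z\|\le\|x_n-z\|\le d,\qquad \sum_n a_n^2\le d^2. \tag{2}$$

The estimates rest on two lemmas about general sequences.

**Lemma 1.** *Let $y_0,\dots,y_k\in H$ form a set of diameter at most $D$. Put $F_l(j)=\|y_j-y_l\|^2$, and suppose that for every $l$*

$$\sum_{j=1}^{l}\bigl(F_l(j)-F_l(j-1)\bigr)^+\le w .$$

*Then every system of $L$ intervals in $[0,k]$ satisfies*

$$\sum_{j=1}^L|(u,y_{t_j}-y_{s_j})|\le\sqrt{L(3D^2+4w)}.$$

**Proof.** On $[0,l]$ the function $F_l$ starts at a value at most $D^2$, ends at $0$, and rises by at most $w$ in total. Its total variation there is thus at most $D^2+2w$. Put $v_j=y_{t_j}-y_{s_j}$. For $j<l$,

$$2(v_j,v_l)=[F_{s_l}(t_j)-F_{s_l}(s_j)]-[F_{t_l}(t_j)-F_{t_l}(s_j)].$$

Hence $2\sum_{j<l}|(v_j,v_l)|\le2D^2+4w$ for each $l$. It follows that $\|\sum_j\pm v_j\|^2\le L(3D^2+4w)$ for any signs. Take the signs of the numbers $(u,v_j)$. ∎

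**Lemma 2.** *Let $\{x_n\}$ be any sequence in a ball of radius $d$. Suppose that nonnegative numbers $\lambda_n,\delta_n$ satisfy*

$$\|x_{n+1}-x_m\|^2-\|x_n-x_m\|^2\le2\lambda_n\delta_m\quad\text{for all } n,m\ge0, \tag{3}$$

*and that $E=\sum_n\lambda_n\delta_n<\infty$. Then every system of $N$ intervals satisfies*

$$\sum_{j=1}^N|(u,x_{t_j}-x_{s_j})|\le19\sqrt{N(d^2+E)}. \tag{4}$$

**Proof.** Increasing the $\delta_n$ preserves (3). Given $\eta>0$, we may therefore assume that each $\delta_n$ is an integer power of $2$, the new sum $E'=\sum\lambda_n\delta_n$ being at most $2E+\eta$. Summation of (3) gives

$$\|x_n-x_m\|^2\le2\delta_m\sum_{m\le l<n}\lambda_l\qquad(n\ge m). \tag{5}$$

We shall divide the indices into classes to which Lemma 1 applies, and then move the ends of each interval into a single class.

a) For $m\ge0$ let $e(m)$ be the least $n>m$ with $\delta_n\le\delta_m$, or $\infty$ if there is none. Put

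$$W_m=\delta_m\sum_{m\le n<e(m)}\lambda_n .$$

For fixed $n$, the numbers $\delta_m$ with $m\le n<e(m)$ increase strictly with $m$ and do not exceed $\delta_n$. Being powers of $2$, they have sum at most $2\delta_n$. This proves the first of the following inequalities, and (5) proves the second:

$$\sum_mW_m\le2E',\qquad \|x_n-x_{n'}\|^2\le8W_m\quad(m\le n,n'\le e(m)). \tag{6}$$

b) Put $\delta_{-1}=0$. For $m\ge 0$ let $P(m)$ be the largest $P\in[-1,m)$ with $\delta_P<\delta_m$. The classes $K_P=\{m:P(m)=P\}$ partition the nonnegative integers. Put $V_P=\sum_{c\in K_P}W_c$.

Let $m\in K_P$, so that $\delta_l\ge\delta_m>\delta_P$ for $P<l\le m$. Given $n$ with $P<n<m$, let $c$ be the last index at which $\delta$ attains its minimum over $(P,n]$. Then

$$c\in K_P,\qquad c\le n<e(c),\qquad \delta_c\ge\delta_m. \tag{7}$$

Thus $\delta_m\lambda_n$ is at most the term $\delta_c\lambda_n$ of $W_c$, and so $\delta_m\sum_{P<n<m}\lambda_n\le V_P$. By (3), the function $n\mapsto\|x_n-x_m\|^2$ rises by at most $2V_P$ in total on $(P,m]$. Restricting it to $K_P$ cannot increase the total rise.

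Lemma 1 therefore applies, with $w=2V_P$, to every finite initial part of $\{x_n\}_{n\in K_P}$. For $P=-1$ we take $D_P^2=4d^2$. For $P\ge0$ we have $K_P\subset(P,e(P))$, and (6) allows $D_P^2=8W_P$. The numbers $B_P=3D_P^2+8V_P$ satisfy

$$\sum_PB_P\le12d^2+32\sum_mW_m\le12d^2+64E'. \tag{8}$$

c) Let $[s,t]$ be an interval of the system, and let $m$ minimize $\delta$ over $[s,t]$. By (5),

$$\|x_t-x_m\|^2\le2\sum_{m\le n<t}\lambda_n\delta_n .$$

By the Cauchy–Schwarz inequality, the parts $x_t-x_m$ of all the intervals contribute at most $\sqrt{2NE'}$ to the left side of (4).

It remains to treat $x_m-x_s$ when $m>s$. Then $P=P(m)<s$. Take $c$ as in (7) for $n=s$, and put $s'=e(c)$. Since $\delta_m\le\delta_c$, we have $s<s'\le m$. Moreover,

$$\delta_P<\delta_{s'}\le\delta_c\le\delta_l\qquad(P<l<s'),$$

so $s'\in K_P$. Write $x_m-x_s=(x_{s'}-x_s)+(x_m-x_{s'})$.

By (6), $\|x_{s'}-x_s\|^2\le8W_c$. Different intervals have different $c$, because $e(c)\in(s,t]$. Hence the first summands contribute at most $\sqrt{16NE'}$.

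The intervals $[s',m]$ with a given $P$ form a system with ends in $K_P$. Let $L_P$ be their number. By b), the second summands contribute at most $\sum_P\sqrt{L_PB_P}\le\sqrt{N\sum_PB_P}$.

Adding the three contributions, using (8), and letting $\eta\to0$, we obtain the bound

$$\sqrt N\left(2\sqrt E+\sqrt{32E}+\sqrt{12d^2+128E}\right)\le19\sqrt{N(d^2+E)}.\qquad∎$$

**Corollary 1.** *Under the hypotheses of Lemma 2, $N_\varepsilon(u)\le361(d^2+E)/\varepsilon^2$, and $\{x_n\}$ converges weakly.*

The bound is immediate from (4). It makes each sequence $(u,x_n)$ a Cauchy sequence, and $\{x_n\}$ is bounded.

**Corollary 2.** *Under the same hypotheses, the $j$-th largest increment of any system is at most $19\sqrt{(d^2+E)/j}$. Hence for $q>2$ the $q$-variation, with the supremum taken over all systems, satisfies*

$$\sup\Bigl(\sum_j|(u,x_{t_j}-x_{s_j})|^q\Bigr)^{1/q}\le19\Bigl(\sum_{j\ge1}j^{-q/2}\Bigr)^{1/q}\sqrt{d^2+E}.$$

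To see this, apply (4) to the $j$ intervals with the largest increments.

**Corollary 3.** *For successive projections in any order, put $\delta_n=\sup_i\rho(x_n,A_i)$. If $E=\sum_na_n\delta_n$ is finite, then (4) and Corollaries 1 and 2 hold. If also $\liminf\delta_n=0$, the weak limit lies in $R$.*

Here (1) gives (3) with $\lambda_n=a_n$, and (2) supplies the ball. The last assertion follows from the weak lower semicontinuity of $\rho(\cdot,A_i)$.

Sequences satisfying the condition of Lemma 1 with $w=0$ are called self-contracted [3]. The device of comparing all iterates with one whose residual $\delta_m$ is small goes back to Jones [4]. Borodin and Kopecká [5] used it to prove norm convergence for quasi-symmetric sets. No symmetry is assumed here.

**1.** Suppose that $I$ is finite and that every index is used at least once in any $p$ consecutive steps. The cyclic order on $p$ sets is the principal case.

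**Theorem 1.** *The sequence $\{x_n\}$ converges weakly to a point of $R$, and for all $u$ and $\varepsilon>0$*

$$N_\varepsilon(u)\le361\,(p+1)\,\frac{d^2}{\varepsilon^2}.$$

*Moreover, (4) and Corollary 2 hold with $E\le pd^2$.*

**Proof.** Each set contains one of $x_{n+1},\dots,x_{n+p}$. In the notation of Corollary 3, therefore, $\delta_n\le a_n+\dots+a_{n+p-1}$. By (2), $\delta_n\to0$ and

$$E\le\sum_{l=0}^{p-1}\sum_na_na_{n+l}\le pd^2 .$$

Apply Corollary 3. ∎

The convergence assertion is Theorem 1 of [1] for the cyclic order, and is due to Dye and Reich [6] in the generality above. The estimates are, to my knowledge, new.

The closest quantitative results are of a different kind. Reich and Zalas [7] bound the displacement over one cycle and the distances to the individual sets, but not the number of oscillations. Güntürk and Thao [8] bound the length of the trajectory for linear subspaces under a regularity assumption, with a constant depending on the subspaces. Böhm and Daniilidis [9] obtain self-contracted sequences from alternating projections onto two sets in Euclidean space, where the resulting length bound depends on the dimension. The form of our estimates is modelled on the jump and variation inequalities for martingales and ergodic averages [10–12].

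**2.** Let $I$ be arbitrary and $\delta_n=\sup_i\rho(x_n,A_i)$. Fix $\tau\in(0,1]$ and an integer $K\ge1$. Suppose that among any $K$ consecutive steps there is one with $a_n\ge\tau\delta_n$. Projection onto a most distant set corresponds to $K=\tau=1$.

**Theorem 2.** *The sequence $\{x_n\}$ converges weakly to a point of $R$, and*

$$N_\varepsilon(u)\le361\Bigl(K+\frac{\sqrt K}{\tau}\Bigr)\frac{d^2}{\varepsilon^2}.$$

*Moreover, (4) and Corollary 2 hold with $E\le(K-1+\sqrt K/\tau)d^2$.*

**Proof.** Choose $k(n)\in[n,n+K-1]$ with $a_{k(n)}\ge\tau\delta_{k(n)}$. Then

$$\delta_n\le\|x_n-x_{k(n)}\|+\delta_{k(n)}\le\sum_{l=0}^{K-2}a_{n+l}+\frac{a_{k(n)}}\tau .$$

The function $k$ takes each value at most $K$ times. So (2) gives $(\sum\delta_n^2)^{1/2}\le(K-1+\sqrt K/\tau)d$. It remains to use the Cauchy–Schwarz inequality and Corollary 3. ∎

Weak convergence under this hypothesis was proved in [5, Theorem 2], extending [1, Theorem 2]. Both proofs use weak compactness and give no estimate.

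**3.** Let $A_i=\{x:(f_i,x)\le b_i\}$, where $f_i\ne0$. Let $i(n)$ maximize $(f_i,x_n)-b_i$, the maximum being assumed to exist at each iterate. Theorem 3 of [1] requires the norms $\|f_i\|$ to be bounded. We do not assume this.

**Theorem 3.** *The sequence $\{x_n\}$ converges weakly, and*

$$N_\varepsilon(u)\le722\,\frac{d^2}{\varepsilon^2}.$$

*Moreover, (4) and Corollary 2 hold with $E\le d^2$. The limit lies in $R$ provided that*

$$\sum_n\|f_{i(n)}\|^{-2}=\infty. \tag{9}$$

**Proof.** This time put $\delta_n=\max_i((f_i,x_n)-b_i)^+$ and $\lambda_n=\delta_n\|f_{i(n)}\|^{-2}$. Then $x_n-x_{n+1}=\lambda_nf_{i(n)}$, and $(f_{i(n)},x_{n+1})=b_{i(n)}$ whenever $\lambda_n>0$. Hence

$$(x_n-x_{n+1},x_m-x_{n+1})=\lambda_n\bigl((f_{i(n)},x_m)-b_{i(n)}\bigr)\le\lambda_n\delta_m .$$

The identity in (1) now gives (3). Also $\lambda_n\delta_n=a_n^2$, so $E\le d^2$, and Lemma 2 applies.

Since $\sum\delta_n^2\|f_{i(n)}\|^{-2}<\infty$, condition (9) forces $\liminf\delta_n=0$. The weak limit $x^*$ then satisfies $(f_i,x^*)-b_i\le\liminf\delta_n=0$ for every $i$. ∎

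As a condition on the norms, (9) cannot be weakened. Let $M_n>0$ with $\sum M_n^{-2}<\infty$, and let $e,e_0,e_1,\dots$ be orthonormal. The inequalities $(e,x)\ge1$ and $(M_ne_n,x)\ge1$, $n\ge0$, are consistent. Starting from $0$, the rule permits the inequality with $e_n$ to be taken at step $n$. The limit then has $(e,x^*)=0$.

**4.** We next show that the factors $p$ and $\varepsilon^{-2}$ in Theorem 1 are needed simultaneously. The same example shows that the order $1/\tau$ in Theorem 2 is exact when $K=1$.

**Theorem 4.** *Let $p\ge2$ and $0<\varepsilon\le1/4$. There are $p$ lines through the origin of $\mathbb R^3$, a starting point with $d=1$, and a vector $u$ such that cyclic projections satisfy*

$$N_\varepsilon(u)\ge\frac p{160\,\varepsilon^2}.$$

*This sequence also satisfies the hypothesis of Theorem 2 with $K=1$, $\tau=1/p$.*

**Proof.** Put

$$v_n=\Bigl(\sqrt{1-4\varepsilon^2},\ 2\varepsilon\cos\frac{2\pi n}p,\ 2\varepsilon\sin\frac{2\pi n}p\Bigr).$$

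Let $A_i=\mathbb Rv_i$ for $1\le i\le p$, $x_0=v_0$ and $u=(0,1,0)$. Then $R=\{0\}$ and $x_n=\kappa^nv_n$, where $\kappa=1-8\varepsilon^2\sin^2(\pi/p)\ge1/2$.

For integers $0\le k\le p/(16\pi^2\varepsilon^2)$ we have $\kappa^{kp}\ge1-8\pi^2\varepsilon^2k/p\ge1/2$. Thus $(u,x_{kp})\ge\varepsilon$, whereas $(u,x_{kp+\lfloor p/2\rfloor})\le0$. Each such $k$ yields a jump, and $16\pi^2<160$.

Finally, $\sup_i\rho(x_n,A_i)\le4\varepsilon\kappa^n$, while

$$a_n=\kappa^n\sqrt{1-\kappa^2}\ge\kappa^n\sqrt8\,\varepsilon\sin(\pi/p)\ge4\varepsilon\kappa^n/p.\qquad∎$$

**5.** The sets in Theorem 4 depend on $\varepsilon$. We now construct one sequence that attains the order in Corollary 2 at all scales.

**Theorem 5.** *In $\ell^2$ there are a closed convex set $A_1$ and a closed hyperplane $A_2$, both containing $0$, a point $x_0$, a vector $u$, a constant $c>0$, and indices $n_1<n_2<\dots$ such that alternating projections satisfy*

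$$|(u,x_{n_{j+1}}-x_{n_j})|\ge c/\sqrt j\qquad(j\ge1).$$

*In particular, $(u,x_n)$ has infinite $2$-variation. The same sequence arises from the most distant set rule, and from the rule of case 3 for a family with bounded $\|f_i\|$.*

The idea of making alternating projections follow a curve near a sphere is Hundal's [2]. The use of an epigraph follows Kopecká [13]. The curve below is chosen so as to oscillate in a fixed direction.

**Proof.** a) Let $G$ be a Hilbert space with orthonormal basis $e_0,e_1,\dots$. For $n\ge1$ put

$$Z_n=\tfrac18(-1)^ne_0+e_1+\dots+e_n+\tfrac12e_{n+1},\qquad q_n=Z_n/\|Z_n\|.$$

With $\gamma=1/64$, we have $\|Z_n\|^2=n+\frac14+\gamma$, and $(Z_n,Z_m)=n+\frac12+(-1)^{n+m}\gamma$ for $m>n$. So for $m>n\ge2$ the difference $(Z_{n-1},Z_n)(Z_n,Z_m)-(Z_{n-1},Z_m)\|Z_n\|^2$ is at least

$$(n-\tfrac12-\gamma)(n+\tfrac12-\gamma)-(n-\tfrac12+\gamma)(n+\tfrac14+\gamma)=\tfrac{3n}{16}-\tfrac18+\tfrac\gamma4>0 .$$

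Therefore

$$(q_{n-1},q_m)\le(q_{n-1},q_n)(q_n,q_m)\qquad(m\ge n\ge2). \tag{10}$$

Join each $q_{n-1}$ to $q_n$ by the shorter great circle arc, whose length is less than $\pi/2$. Its forward unit tangent $\nu$ at $q_n$ is a positive multiple of $(q_{n-1},q_n)q_n-q_{n-1}$. By (10), $(\nu,q_m)\ge0$ for $m\ge n$.

At a point $g=q_n\cos\theta-\nu\sin\theta$ of this arc, the forward tangent is $\sigma=q_n\sin\theta+\nu\cos\theta$. Thus $(\sigma,g)=0$ and $(\sigma,q_m)\ge0$ for $m\ge n$. Every later point $g'$ of the curve is a nonnegative combination of $g$ and these $q_m$. Hence

$$(\sigma,g')\ge0. \tag{11}$$

b) Divide the arc ending at $q_n$ into $2^n$ equal parts. List all the division points in order as $g_0=q_1,g_1,g_2,\dots$. Let $\psi_j$ be the length of the arc from $g_{j-1}$ to $g_j$, and $\sigma_j$ its forward unit tangent at $g_j$. Put

$$r_0=1,\qquad r_j=r_{j-1}\cos^2\psi_j,\qquad y_j=r_jg_j,\qquad v_j=y_{j-1}-y_j .$$

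Since $\sum\psi_j^2<\infty$, the $r_j$ decrease strictly to some $r_\infty>0$. We have

$$v_j=\mu_jg_j-r_{j-1}(\sin\psi_j)\,\sigma_j,\qquad \mu_j=r_{j-1}\cos\psi_j-r_j>0 .$$

Put $\eta_j=\mu_j(r_j-r_{j+1})>0$. It follows from (11) that

$$(v_j,y-y_j)\le-\eta_j\quad\text{for } y=0\text{ and for } y=y_l,\ l>j. \tag{12}$$

c) We choose $1=\varphi_0>\varphi_1>\dots>0$ successively so that, with $c_j=(\varphi_{j-1}-\varphi_j)/\|v_j\|^2$,

$$\varphi_j\le c_j\eta_j,\qquad \varphi_j\Bigl(1+\frac2{\|v_{j+1}\|}\Bigr)\le\varphi_{j-1},\qquad k_j:=\frac{\log(\varphi_{j-1}/\varphi_j)}{\log(1+c_j^2\|v_j\|^2)}\in\mathbb N. \tag{13}$$

This is possible: the inequalities hold for all small $\varphi_j$, while $k_j$ depends continuously on $\varphi_j$ and tends to infinity as $\varphi_j\to0$.

Define $\ell_j(y)=\varphi_j+c_j(v_j,y-y_j)$ for $j\ge1$. Then $\ell_j(y_l)=\varphi_l$ for $l=j-1,j$. By (12) and (13), $\ell_j(0)\le0$ and $\ell_j(y_l)\le0$ for $l>j$. For $l\le j-2$,

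$$\ell_j(y_l)\le\varphi_j+2c_j\|v_j\|\le\varphi_{j-1}\Bigl(1+\frac2{\|v_j\|}\Bigr)\le\varphi_{j-2}\le\varphi_l. \tag{14}$$

Thus $\ell_j(y_l)\le\varphi_l$ for all $j,l$. Since these functions are affine, $\ell_j$ is the largest of them on the whole segment $[y_{j-1},y_j]$.

d) In $H=G\times\mathbb R$ let

$$A_1=\{[y,h]:h\ge\ell_j(y)\text{ for all }j\},\qquad A_2=G\times\{0\},\qquad x_0=[y_0,0].$$

Both sets contain $0$. Fix $j$. For $0\le m\le k_j$ put $h_m=\varphi_{j-1}(1+c_j^2\|v_j\|^2)^{-m}$, and let $z_m$ be the point of the segment from $y_{j-1}$ to $y_j$ at which $\ell_j=h_m$. Then $z_0=y_{j-1}$ and $z_{k_j}=y_j$. From $h_{m-1}-h_m=h_mc_j^2\|v_j\|^2$ we get

$$[z_{m-1},0]-[z_m,h_m]=h_m[c_jv_j,-1].$$

So $[z_m,h_m]$ is the projection of $[z_{m-1},0]$ onto the half-space $h\ge\ell_j(y)$. By c) it belongs to $A_1$, and hence it is also the projection onto $A_1$. Its own projection onto $A_2$ is $[z_m,0]$.

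The iterates therefore visit all the points $[y_j,0]$ in order. In particular, for each $n$ they visit a point $[rq_n,0]$ with $r\ge r_\infty$. For $u=[e_0,0]$, the value of the functional there has sign $(-1)^n$ and modulus at least $r_\infty/(8\sqrt{2n})$. This proves the inequality of the theorem.

Every iterate lies in one of the two sets, so each step goes to the most distant set. For case 3, take the inequalities $\ell_j(y)-h\le0$ and $\pm h\le0$. By c), each step is the projection for a most violated inequality. By (14), the normals have bounded norms. ∎

**Remark 1.** Corollary 2 and Theorem 5 determine exactly which variations are always finite. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. The sums $\sum_j\Phi(|(u,x_{t_j}-x_{s_j})|)$ are bounded over all systems, for every sequence of Theorem 1 and every $u$, if and only if $\sum_j\Phi(j^{-1/2})<\infty$. One only has to note that, by monotonicity, the convergence of $\sum_j\Phi(cj^{-1/2})$ does not depend on $c>0$. The same criterion holds for Theorems 2 and 3.

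**Remark 2.** No uniform bound on the jumps follows from (2) alone, or from firm nonexpansiveness. In the complex plane, the points $x_n=(e^{i\alpha}\cos\alpha)^n$, $0<\alpha<\pi/2$, are iterates of a firmly nonexpansive map and satisfy (2) with $z=0$, $d=1$. Yet $N_1(u)\to\infty$ as $\alpha\to0$.

We close with three further uses of Lemma 2.

**I. A convex inequality.** Let $f$ be continuous and convex on $H$, with $R=\{f\le0\}$ nonempty. Polyak's method [14] sets $x_{n+1}=x_n-\lambda_ng_n$, where $g_n\in\partial f(x_n)$. The step is $\lambda_n=\omega_nf(x_n)/\|g_n\|^2$ if $f(x_n)>0$, and $\lambda_n=0$ otherwise. Suppose that $0\le\omega_n\le\omega<2$. The subgradient inequality gives

$$\|x_{n+1}-y\|^2-\|x_n-y\|^2\le2\lambda_nf(y)-(2-\omega)\lambda_nf(x_n).$$

Taking $y=x_m$ gives (3) with $\delta_n=f(x_n)^+$. Taking for $y$ the projection of $x_0$ onto $R$ shows that the iterates lie in a ball of radius $d$ and that $E\le d^2/(2-\omega)$. Corollaries 1 and 2 thus hold with no bound on the subgradients. In this generality we do not assert that the weak limit lies in $R$.

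**II. Random order.** Let the indices be independent and uniformly distributed on $\{1,\dots,p\}$, and let $\delta_n$ be as in Corollary 3. Given the past, the expectation of $a_n^2$ is at least $\delta_n^2/p$. By (2), $\mathbb E\sum\delta_n^2\le pd^2$, and so $\mathbb E\sum a_n\delta_n\le\sqrt p\,d^2$. Corollary 3 yields

$$\mathbb E\,\sup_{u,\,\varepsilon}\ \varepsilon^2N_\varepsilon(u)\le361\,(1+\sqrt p)\,d^2 .$$

Random choice thus replaces the factor $p$, which the cyclic order needs by Theorem 4, with $\sqrt p$.

**III. Jumps in norm.** Assume the hypotheses of Lemma 2, and let $S$ be a Hilbert–Schmidt operator on $H$. Put $v_j=x_{t_j}-x_{s_j}$, and let $\xi$ be a standard Gaussian vector in the span of $Sv_1,\dots,Sv_N$. Then $\mathbb E|(S^*\xi,v_j)|=\sqrt{2/\pi}\,\|Sv_j\|$ and $\mathbb E\|S^*\xi\|\le\|S\|_{\mathrm{HS}}$. Averaging (4) gives

$$\sum_{j=1}^N\|Sx_{t_j}-Sx_{s_j}\|\le24\,\|S\|_{\mathrm{HS}}\sqrt{N(d^2+E)}.$$

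For example, take $H=\mathbb R^k$ and let $S$ be the identity. For a consistent finite system of linear inequalities, the rule of case 3 then makes at most $1152\,kd^2/\varepsilon^2$ jumps of norm at least $\varepsilon$, whatever the number, scaling and conditioning of the inequalities.

## REFERENCES

1. L. M. Bregman, *Soviet Math. Dokl.* **6** (1965), 688–692.
2. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* **57** (2004), 35–61.
3. A. Daniilidis, O. Ley, S. Sabourau, Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, *J. Math. Pures Appl.* **94** (2010), 183–199.
4. L. K. Jones, On a conjecture of Huber concerning the convergence of projection pursuit regression, *Ann. Statist.* **15** (1987), 880–882.
5. P. A. Borodin, E. Kopecká, Convergence of remote projections onto convex sets, arXiv:2312.17574.
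6. J. M. Dye, S. Reich, Unrestricted iterations of nonexpansive mappings in Hilbert space, *Nonlinear Anal.* **18** (1992), 199–207.
7. S. Reich, R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843.
8. C. S. Güntürk, N. T. Thao, *Pure Appl. Funct. Anal.* **8** (2023), 519–532.
9. A. Böhm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, *J. Convex Anal.* **29** (2022).
10. D. Lépingle, La variation d'ordre $p$ des semi-martingales, *Z. Wahrsch. Verw. Gebiete* **36** (1976), 295–316.
11. J. Bourgain, Pointwise ergodic theorems for arithmetic sets, *Publ. Math. IHÉS* **69** (1989).
12. J. Avigad, J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces, arXiv:1203.4124.
13. E. Kopecká, Spokes, mirrors and alternating projections, *Nonlinear Anal.* **68** (2008), 1759–1764.
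14. B. T. Polyak, Minimization of unsmooth functionals, *USSR Comput. Math. Math. Phys.* **9** (1969), 14–29.
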